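# Collapse and Staircases in Diffusion Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The encoder of a diffusion net is trained to fit an eigenvector of a random walk matrix, with a penalty on its eigenvector residual. We determine how small this residual can be for an encoder of a given size. The data are $m$ uniform samples from a closed $d$-manifold, the kernel is Gaussian with bandwidth $\sigma=m^{-\beta}$, where $1/(d+6)<\beta<1/d$, and the eigenvector has fixed index. The encoders are sigmoid nets of bounded depth with $W$ polynomially bounded parameters. Let $N\asymp m\sigma^d$ be the typical degree and put $\alpha=W\sigma^d$. For $W$ polynomially large and polynomially below $\sigma^{-d}$, and for a fitting error $\delta$ between a small negative power of $m$ and $1/2$, the least residual is
$$\min\{\sigma N^{-1/2},\ \sigma^2\delta^{-1}\alpha^{-3/2}\}$$
up to a factor $m^{o(1)}$. Smooth encoders attain the first term and staircases attain the second. Consequently the optimal encoder collapses to zero when the penalty passes $\max\{N\sigma^{-2},\alpha^3\sigma^{-4}\}$, again up to $m^{o(1)}$. When the first of these two terms dominates polynomially, we find the exact profile of the collapse.

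## 1 Introduction

A diffusion map is computed on a finite sample and has to be extended to new points. Kernel extensions do this by storing the sample. Mishne, Shaham, Cloninger and Cohen [1] proposed storing a small neural network instead. Their encoder is trained with an additional term, the eigenvector constraint, which asks its output to satisfy the eigenvalue equation of the random walk matrix. The purpose of this term is to preserve local geometry.

In the experiments of [1], a large penalty $\eta$ sends the output to zero. This is attributed to the fact that zero satisfies the constraint. However, the true eigenvector satisfies it too, and has no fitting error. A global minimizer can therefore collapse only if the network is unable to represent a good approximate eigenvector. The approximation bound in [1] concerns an eigenfunction of the manifold and does not decide this question.

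We answer it for uniform samples from any closed connected manifold, under the assumptions of Section 3.1. The obstruction is the sampling noise in the matrix, which has about $\sigma^{-d}$ degrees of freedom. An encoder can cancel this noise only on a fraction $\alpha=W\sigma^d$ of the manifold. Elsewhere it must pay a residual proportional to its gradient.

One might expect every encoder with $\alpha\ll1$ to pay the same residual. On sparse graphs this is false. The encoder can become a staircase, moving its gradient into thin layers and spending its parameters there. We prove that the better of the smooth encoder and the staircase is optimal up to $m^{o(1)}$. For an intermediate range of penalties, an optimal encoder then fits the diffusion map accurately but is nearly constant around most data points. In that range the constraint destroys the local geometry.

Section 2 reviews the construction and earlier work. Section 3 gives the assumptions and the idea of the proof, and Section 4 states the results. Sections 5 and 6 discuss them. The proofs are in the appendices.

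## 2 Background and Related Work

### 2.1 Diffusion Maps

Let $\mathcal M\subset\mathbb R^n$ have dimension $d$, let $x_1,\dots,x_m\in\mathcal M$, and put $\mu_m=m^{-1}\sum_i\delta_{x_i}$. Write $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ for the inner product and norm of $L^2(\mu_m)$. Set
$$G(x,y)=(\pi\sigma^2)^{-d/2}e^{-|x-y|^2/\sigma^2},\qquad q(x)=\int G(x,y)\,d\mu_m(y),\qquad p(x)=\int\frac{G(x,y)}{q(y)}\,d\mu_m(y).$$
The density-normalized random walk of [1, 2] is
$$Pf(x)=\frac1{p(x)}\int\frac{G(x,y)}{q(y)}f(y)\,d\mu_m(y).$$
This formula defines $Pf$ on all of $\mathcal M$. On the sample, $P=(P_{ij})$ is a stochastic matrix. It is self-adjoint for $\langle f,g\rangle_w=\langle f,wg\rangle_m$, where $w=p/q$, and its spectrum lies in $[0,1]$. Its leading nonconstant eigenvectors, suitably scaled, are the diffusion coordinates.

### 2.2 The Eigenvector Constraint

Let $P\psi=\lambda\psi$ with $\|\psi\|_m=1$. Up to scaling, and without weight decay, the encoder cost of [1] for this coordinate is
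$$J_\eta(f)=\|f-\psi\|_m^2+\eta R(f)^2,\qquad R(f)=\|(P-\lambda)f\|_m .$$
We call $R(f)$ the residual.

### 2.3 Earlier Bounds

The closest upper bound is due to Li, Sonthalia and García Trillos [3]. On sufficiently dense graphs, they approximate graph eigenvectors to accuracy $O(\delta+\sigma^2)$ with $O(\delta^{-d}\log(1/\delta))$ ReLU units. The closest lower bound is that of Shaham et al. [4]: a net with finite-precision weights needs linearly many weights to realize all spectral clusterings of $m$ points. That is a worst-case statement. We know of no earlier size lower bound for a typical sample from a fixed manifold, or of a sharp relation between size and residual.

For one fixed smooth function, the order $\sigma/\sqrt N$ of the sampling noise is classical [5]. Armstrong and Venkatraman [6] describe the fine structure of graph eigenvectors by homogenization correctors. The minimax bounds of [7] concern estimation of continuum eigenpairs and impose no memory restriction. Difficulties in training on residuals of equations with oscillating coefficients are studied in [8].

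We borrow the comparison of discrete and continuous Dirichlet forms from [9, 10], exponential weights from Agmon [11], and Gaussian quasi-interpolation from Maz'ya and Schmidt [12].

## 3 Encoders of Limited Size

### 3.1 Problem Setup

Fix a smooth, compact, connected submanifold $\mathcal M\subset\mathbb R^n$ without boundary, of dimension $d\ge1$. Scale it so that its volume measure $\mu$ has mass one. The points $x_i$ are independent with law $\mu$, and
$$\sigma=m^{-\beta},\qquad \frac1{d+6}<\beta<\frac1d,\qquad N=m(\pi\sigma^2)^{d/2}.$$
This range runs from the bandwidth that balances pointwise bias and variance [5] to the connectivity scale. The pair $(\lambda,\psi)$ is the $j$-th nontrivial eigenpair of $P$, with $j$ fixed. Multiple eigenvalues are allowed.

Let $\mathcal N_W$ be the set of fully connected logistic sigmoid nets with one affine output and at most $W$ weights and biases, each bounded by $m^A$. The number of hidden layers is at most a fixed constant, which is at least two. The exponent $A$ is fixed. It is arbitrary in Theorem 4.1. In the other statements it is sufficiently large in terms of the constants that appear. Put
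$$\alpha=W\sigma^d,\qquad \rho^2=\frac{b_d(1-\lambda)}N,\qquad b_d=2\left(2^{-1-d/2}-2\cdot3^{-1-d/2}+4^{-1-d/2}\right)>0 .$$
We will see that $\rho\asymp\sigma/\sqrt N$. All statements hold with probability tending to one as $m\to\infty$, and their $o(1)$ terms are uniform over encoders.

### 3.2 Our Approach

Divide $\mathcal M$ into blocks slightly wider than $\sigma$. On each block, a fixed function that is nearly affine pays a residual proportional to its slope, except with very small probability. Distant blocks are independent. A union bound then shows that a trained encoder escapes this cost on only about $W$ blocks.

It remains to bound what the encoder can gain on the exceptional blocks, which it may place anywhere. A weighted elliptic estimate limits how much gradient can concentrate there. Integration along a random geodesic turns this into a bound on the correlation with $\psi$.

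## 4 Bounding the Eigenvector Residual

**Theorem 4.1.** *Fix $\kappa>0$ and suppose $\alpha\le m^{-\kappa}$. Every $f\in\mathcal N_W$ with $\|f\|_m\le3$ satisfies*
$$|\langle f,\psi\rangle_m|\le\frac{R(f)}\rho+m^\kappa\,\frac{\alpha^{3/2}}{\sigma^2}\,\|f-\psi\|_m\,R(f)+o(1).\tag{1}$$
*If also $R(f)\le m^{-\kappa}\rho$, then $f$ is flat, in the sense that for a constant $c>0$,*
$$\sum_lP_{il}\,(f(x_l)-f(x_i))^2\le m^{-c}\sigma^2\quad\text{for all but }m^{1-c}\text{ indices }i.\tag{2}$$

In particular, $\|f-\psi\|_m\le\delta\le1/2$ implies
$$R(f)\ge\frac15\min\left\{\rho,\ \frac{m^{-\kappa}\sigma^2}{\delta\,\alpha^{3/2}}\right\}.\tag{3}$$
There is also a floor on the training error:
$$\|f-\psi\|_m\ge(1-o(1))\rho.\tag{4}$$
Indeed, $R(f)\le(1+o(1))\|f-\psi\|_m$, and the middle term of (1) is $o(1)$ when $\|f-\psi\|_m\le\rho$.

The proof uses only a covering number of $\mathcal N_W$. It therefore applies to any extension scheme with polynomially bounded outputs that is stored in $O(W\log m)$ bits.

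The next theorem shows that (3) is sharp, and that so is the size $\sigma^{-d}$ up to which (3) and (4) hold.

**Theorem 4.2.** *There is $c_0=c_0(d,\beta)>0$ with the following property. Fix $\kappa,D>0$ and let $W\ge m^\kappa$. Each of the following is achieved by some $f\in\mathcal N_W$ with two hidden layers.*

*(a) $\|f-\psi\|_m\le m^{-c_0}$ and $R(f)=(1+o(1))\rho$.*

*(b) $\|f-\psi\|_m\le\delta$ and $R(f)\le m^\kappa\sigma^2/(\delta\alpha^{3/2})$, provided that this bound is at most $\rho$, that $\alpha\le1$, and that $m^{-c_0}\le\delta\le1/2$.*

*(c) $\max_i|f(x_i)-\psi(x_i)|\le m^{-D}$, provided that $\alpha\ge m^\kappa$.*

**Corollary 4.3.** *Fix $\kappa>0$. Let $\hat f\in\mathcal N_W$ satisfy $J_\eta(\hat f)\le\inf_{\mathcal N_W}J_\eta+o(1)$, and put*
$$\eta_c=\max\{\rho^{-2},\ \alpha^3\sigma^{-4}\}.$$
*Suppose $W\ge m^\kappa$ and $\alpha\le m^{-\kappa}$.*

1. *If $\eta\le m^{-\kappa}\eta_c$, then $\|\hat f-\psi\|_m\to0$.*
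2. *If $\eta\ge m^\kappa\eta_c$, then $\|\hat f\|_m\to0$.*
3. *If $\eta\ge m^\kappa\rho^{-2}$, then $\hat f$ is flat in the sense of (2).*
4. *If $\alpha^3\le m^{-\kappa}N\sigma^2$, then uniformly in $\eta\ge0$,*
$$\left\|\hat f-\frac{\psi}{1+\eta\,b_d(1-\lambda)/N}\right\|_m\to0 .$$

*If instead $\alpha\ge m^\kappa$, then $\|\hat f-\psi\|_m\to0$ for all $\eta\le m^D$, with $D$ fixed.*

Statements 1 and 3 hold together when $\alpha^3$ is polynomially larger than $N\sigma^2$ and $\eta$ lies polynomially between the two terms of $\eta_c$. Such sizes exist for every $\beta>1/(d+2)$. The eigenvector itself is not flat, as we check in Appendix C.

## 5 Comparison with the Published Experiment

The closed curve in [1] has length about $16$ and is sampled at $2000$ points. Take $\sigma=0.1$, the bandwidth quoted for that curve in the decoder experiment. Then $N\approx22$, $1-\lambda\approx3.9\cdot10^{-4}$ and $b_1\approx0.187$, so $\rho^{-2}\approx3\cdot10^5$. The encoder in [1] survives at $\eta=10^3$ and collapses at $\eta=10^6$. This comparison is only illustrative, since those data are noisy and are not uniform in arclength.

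## 6 Conclusions and Future Work

In our setting, a very small encoder approximates a diffusion coordinate well. Fitting it below the floor (4), or withstanding penalties of arbitrary polynomial size, takes $\sigma^{-d}m^{o(1)}$ parameters. As $\beta$ approaches $1/d$, this approaches the size of the sample, and the memory advantage over kernel extensions disappears.

The corollary concerns near-global minimizers and does not say whether gradient methods find the staircases. Nonuniform sampling, noisy data and the removal of the factors $m^\kappa$ are left open.

## Appendix A. Proof of Theorem 4.1

Put $t=\sigma^2/4$, $s=\sigma/\sqrt N$, $\ell=\log m$ and $\varepsilon=m^{-\theta}$. Here $\theta>0$ is fixed and so small that
$$\varepsilon\ge\max\{N^{-1/(d+2)},\sigma^{1/2}\},\qquad\varepsilon^{-2d-4}\le m^\kappa .$$
Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le C\ell^CY$. A quantity is *negligible* if it is $O(m^{-D})$ for every $D$. Kernel tails beyond $\ell$ times the kernel width are negligible, and we omit the errors they cause. Balls are geodesic. Norms and inner products without subscripts refer to $L^2(\mu)$.

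We replace the sample by a Poisson process of intensity $m\mu$, keeping mass $1/m$ at each point. All claims hold outside an event of negligible probability. This survives conditioning on having exactly $m$ points, which has probability at least $c/\sqrt m$.

The proofs use four results from the literature.

**(R1) Bernstein's inequality.** For a fixed bounded $g$, outside an event of negligible probability,
$$\int g\,d(\mu_m-\mu)\lesssim m^{-1/2}\|g\|+m^{-1}\|g\|_\infty .$$
Suprema over $x\in\mathcal M$ are handled by polynomially fine nets.

**(R2) Heat kernel estimates** [13]. The kernel $H_\tau(x,y)$ of $e^{\tau\Delta}$ satisfies
$$|\nabla_x^iH_\tau(x,y)|\le C\tau^{-(d+i)/2}e^{-c\,\mathrm{dist}(x,y)^2/\tau}\qquad(i\le2,\ \tau\le1).$$
Its short-time expansion gives $H_t=(1+\tilde O(\sigma^2))G$ at distances up to $\sigma\ell$. We write $H=e^{t\Delta}$.

**(R3) The population operator** [2]. Define $\bar q,\bar p,\bar P$ with $\mu$ in place of $\mu_m$. Then $\bar q,\bar p=1+O(\sigma^2)$, and $\bar Pg=g+t\Delta g+O(\sigma^4)$ for smooth $g$.

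**(R4) The Carne–Varopoulos bound** [14]. A reversible chain with stationary law $\pi$ goes from $x$ to $y$ in $T$ steps with probability at most $2\sqrt{\pi(y)/\pi(x)}\,e^{-k^2/(2T)}$, where $k$ is their graph distance.

### A.1 Comparison with the manifold

Let $r_0=10\sigma\ell$ and $g^*(x)=\sup_{B(x,r_0)}|g|$. Define
$$\mathcal E(f,g)=\langle f,(I-P)g\rangle_w=\frac12\iint\frac{G(x,y)}{q(x)q(y)}(f(x)-f(y))(g(x)-g(y))\,d\mu_m\,d\mu_m,$$
$$\Gamma_f(x)=\frac1\sigma\min_c\Big(\sigma^{-d}\int_{B(x,4r_0)}|f-c|^2\,d\mu_m\Big)^{1/2}.$$

**Claim A.1.** *We have $p,q,w=1+\tilde O(\varepsilon)$. For all $g,\zeta\in C^1(\mathcal M)$,*
$$|Pg-Hg|\lesssim\varepsilon\sigma|\nabla g|^*,\tag{5}$$
$$\mathcal E(g,\zeta)-\langle g,(I-H)\zeta\rangle\lesssim\varepsilon\sigma^2\int|\nabla g|^*|\nabla\zeta|^*\,d\mu,\tag{6}$$
$$\langle g,\zeta\rangle_m-\langle g,\zeta\rangle\lesssim\varepsilon\big(\|g\|+\sigma\||\nabla g|^*\|\big)\big(\|\zeta\|+\sigma\||\nabla\zeta|^*\|\big).\tag{7}$$
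*For every function $f$ on the sample,*
$$\|Pf\|\le2\|f\|_m,\qquad\sup_{B(x,3r_0)}|\nabla Pf|\lesssim\Gamma_f(x),\qquad\|\Gamma_f\|\lesssim\sigma^{-1}\mathcal E(f,f)^{1/2}.\tag{8}$$

*Proof.* By *cells* we mean the Voronoi cells of a maximal $\varepsilon\sigma$-separated set. Each has expected count at least $c\varepsilon^{-2}$. By (R1), its $\mu_m$-mass is $1+\tilde O(\varepsilon)$ times its volume. At distances up to $\sigma\ell$, the kernel $G$ varies on a cell by a factor $1+\tilde O(\varepsilon)$. This gives the estimates for $p,q,w$.

At these distances, $g(y)-g(x)$ is $\tilde O(\sigma)|\nabla g|^*(x)$. It changes by $O(\varepsilon\sigma)|\nabla g|^*(x)$ when $x$ and $y$ move within their cells. Replacing $\mu_m$ by $\mu$ cell by cell, and then $G$ by $H_t$, proves (5) and (6). The first replacement alone proves (7).

The first bound in (8) follows from Jensen's inequality. For the second, differentiate $P(f-c)$, whose kernel has gradient $\tilde O(\sigma^{-d-1})$.

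For the third, use a Voronoi partition of mesh $\sigma$, whose pieces have $\mu_m$-mass $\asymp\sigma^d$. Any two pieces meeting $B(x,4r_0)$ are joined by a chain of $O(\ell)$ touching pieces. Hence
$$\sigma^2\Gamma_f(x)^2\lesssim\sigma^{-2d}\iint(f(y)-f(z))^2\,d\mu_m\,d\mu_m,$$
where $y,z\in B(x,5r_0)$ and $\mathrm{dist}(y,z)\le4\sigma$. On this set $G(y,z)\ge c\sigma^{-d}$. Now integrate in $x$. ∎

Let $\phi_i$ be orthonormal eigenfunctions of $-\Delta$, with eigenvalues $0=\nu_0<\nu_1\le\cdots$.

**Claim A.2.** *There is a unit eigenfunction $\phi$ with eigenvalue $\nu\in[\nu_1,\nu_j]$ such that $1-\lambda=(1+o(1))t\nu$ and $\|\psi-\phi\|_m\le m^{-2c_0}$. Moreover, $\|\nabla P\psi\|\lesssim1$.*

*Proof.* The min-max principle, (6) and (7) give $\hat\nu:=(1-\lambda)/t\le\nu_j+o(1)$. The function $F=P\psi/\lambda$ extends $\psi$, and (8) gives $\||\nabla F|^*\|\lesssim1$. Thus $\|F\|=1+\tilde O(\varepsilon)$ and $\langle F,1\rangle\lesssim\varepsilon$.

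Let $\zeta$ lie in the span of the $\phi_i$ with $\nu_i\le\varepsilon^{-c}$. For small $c=c(d)$, Sobolev embedding gives $\|\nabla\zeta\|_\infty\le\varepsilon^{-1/2}\|\zeta\|$. Apply (6) and (7) to the identity $\mathcal E(F,\zeta)=(1-\lambda)\langle F,\zeta\rangle_w$ and take the supremum over $\zeta$. This gives
$$\sum_{\nu_i\le\varepsilon^{-c}}(\hat\nu-\nu_i)^2\langle F,\phi_i\rangle^2\lesssim\varepsilon .$$
The remaining squared coefficients sum to at most $\varepsilon^c\|\nabla F\|^2\lesssim\varepsilon^c$. So $F$ is within $\tilde O(\varepsilon^{c/2})$ of one nonconstant eigenspace, whose eigenvalue is $\hat\nu+o(1)$.

Let $\phi$ be the normalized projection of $F$ onto it, and apply (7) to $F-\phi$. This argument can be run with $\theta$ depending only on $d$ and $\beta$, which fixes $c_0$. ∎

### A.2 Noise can be cancelled on few blocks

Put $L=\varepsilon^{-1/(8d+16)}$. The *blocks* $Q$ are the Voronoi regions of a maximal $L\sigma$-separated set $\{z_Q\}$. Let $Q^+=B(z_Q,2L\sigma)$ and $\|g\|_Q^2=\int_Qg^2\,d\mu_m$. The random drift of the walk is the vector field $Z=P\,\mathrm{id}-\bar P\,\mathrm{id}$.

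**Claim A.3.** *We have $\sup|Z|\lesssim s$. For a fixed block $Q$, a fixed unit vector $a\in T_{z_Q}\mathcal M$ and a fixed measurable $\chi$ with $|\chi|\le1$,*
$$\|a\cdot Z\|_Q^2=(1+o(1))\frac{b_dt}N\mu(Q),\qquad\int_Q\chi\,a\cdot Z\,d\mu_m\lesssim L^{-1/2}s\,\mu(Q).$$

*Proof.* By (R1), $|q-\bar q|+\sigma|\nabla(q-\bar q)|+|p-\bar p|\lesssim N^{-1/2}$. The population drift $\bar P\,\mathrm{id}(x)-x$ is $O(\sigma^2)$. Therefore, up to $\tilde O(\varepsilon s)$,
$$Z(x)=\int\frac{G(x,y)(y-x)}{\bar q(y)}\,d(\mu_m-\mu)(y)+\int G(x,y)(y-x)\Big(\frac1q-\frac1{\bar q}\Big)(y)\,d\mu_m(y).$$
With the same error, replace $\bar q$ by $1$ in the first integral. In the second, replace $1/q-1/\bar q$ by $\bar q-q$, and then $\mu_m$ by $\mu$ cell by cell. We obtain $Z=Z_0+\tilde O(\varepsilon s)$, where
$$Z_0(x)=\int\xi(x,y)\,d(\mu_m-\mu)(y),\qquad\xi(x,y)=G(x,y)(y-x)-\int G(x,z)(z-x)G(z,y)\,d\mu(z).$$
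By (R1), $|Z_0|+\sigma|\nabla Z_0|\lesssim s$. Apply (R1) also to $1_Q$ and $\chi1_Q$, restricted to each cell. It follows that in the two assertions we may replace $(Z,\mu_m)$ by $(Z_0,\mu)$, with errors $\tilde O(\varepsilon s^2)\mu(Q)$ and $\tilde O(\varepsilon s)\mu(Q)$.

The second integral is now $\int g\,d(\mu_m-\mu)$ for a fixed $g=\tilde O(\sigma)$ that is negligible outside $Q^+$. By (R1) it is $\lesssim\sigma\sqrt{\mu(Q)/m}\asymp L^{-d/2}s\mu(Q)$.

For the first assertion, $\mathbb E(a\cdot Z_0(x))^2=m^{-1}\int(a\cdot\xi(x,y))^2\,d\mu(y)$. In normal coordinates, the leading term of $\xi$ is $2t\nabla_x(h_t-h_{2t})(x-y)$, where $h_\tau$ is the heat kernel of $\mathbb R^d$. Since
$$\int\partial_ah_\tau\,\partial_ah_{\tau'}=\frac{(4\pi(\tau+\tau'))^{-d/2}}{2(\tau+\tau')},$$
the expectation is $(1+o(1))b_dt/N$.

Up to negligible errors, $Z_0(x)$ depends only on the points within $2\sigma\ell$ of $x$. Split $Q$ into $O((L/\ell)^d)$ pieces of diameter $O(\sigma\ell)$, and group them into $O(1)$ independent families. Truncate $(a\cdot Z_0)^2$ at $\ell^Cs^2$, which changes its mean negligibly. Hoeffding's inequality then bounds the deviation of its integral over $Q$ by $\tilde O(L^{-d/2})s^2\mu(Q)$. ∎

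Rounding the parameters gives a deterministic family $\mathcal F$ of at most $m^{CW}$ polynomially bounded functions that approximates $\mathcal N_W$ uniformly on $\mathcal M$ within $m^{-10}$.

**Claim A.4.** *For every $f\in\mathcal F$, all but $\tilde O(W)$ blocks have the following property. For all $\lambda'\in[0,1]$ and all $l(x)=c+a\cdot(x-z_Q)$ with $a\in T_{z_Q}\mathcal M$ and $|a|,|c|\le m^3$,*
$$\|(P-\lambda')f\|_Q\ge(1-o(1))\sqrt{\frac{b_dt}N\mu(Q)}\;|a|-\frac{L^d}{\sqrt N}\|f-l\|_{Q^+}-O(m^{-10}).\tag{9}$$

*Proof.* First fix $f$ and $Q$. We show that (9) fails with negligible probability. By a union bound over polynomially many choices, we may also fix $\lambda'$, $l$ and a dyadic $\tau\ge m^{-20}$. It suffices to prove (9) with $\tau/2$ in place of $\|f-l\|_{Q^+}$, on the event $\|f-l\|_{Q^+}\le\tau$.

Let $g$ be $(f-l)1_{Q^+}$ clipped to $[-\sqrt m\,\tau,\sqrt m\,\tau]$. This is a fixed function, and on our event it equals $f-l$ at all sample points of $Q^+$. Applying (R1) to $g^2$ gives $\|g\|^2\lesssim\tau^2+\tau\|g\|$, so $\|g\|\lesssim\tau$. Apply (R1) to $G(x,\cdot)g/\bar q$ and use the bounds on $q-\bar q$ and $p-\bar p$. This gives $\sup|Pg-\bar Pg|\lesssim N^{-1/2}\sigma^{-d/2}\tau$, and hence
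$$\|Pg-\bar Pg\|_Q\lesssim L^{d/2}N^{-1/2}\tau .$$
On $Q$ we have
$$(P-\lambda')f=\chi+a\cdot Z+(Pg-\bar Pg),\qquad\chi=\bar P(l+g)-\lambda'f.$$
The function $\chi$ is deterministic. Clipping it at a level $\ell^Cs|a|\ge\sup|a\cdot Z|$ does not increase $|\chi+a\cdot Z|$. After clipping, expand the square, discard $\chi^2$ and apply Claim A.3. The result is
$$\|\chi+a\cdot Z\|_Q^2\ge(1-o(1))\frac{b_dt}N|a|^2\mu(Q),$$
which proves (9).

Call $Q$ *bad* for $f$ if (9) fails when $G$ is cut off at distance $\sigma\ell$. The cutoff changes (9) negligibly. Being bad depends only on the points in $Q^+$ and has probability at most $m^{-2}$.

There are at most $m$ blocks, and they split into $O(1)$ classes within which the sets $Q^+$ are disjoint. By independence, a class contains $k$ bad blocks with probability at most $m^{-k}$. Take $k=\lceil W\ell\rceil$ and sum over $\mathcal F$. ∎

### A.3 A weighted regularity estimate

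From now on assume $\|f\|_m\le4$ and $R(f)\le5\rho$. Put
$$F=Pf,\qquad v=f-Pf,\qquad\Lambda=\|v\|_m/\sigma^2 .$$
Then $\Lambda\le R(f)/\sigma^2+C\le C\varepsilon/\sigma$. Let $k=\lceil\varepsilon^{-1/2}\rceil$ and $r_1=\sigma\sqrt k$, and define
$$u=u_f=\frac1t\int_{kt}^{(k+1)t}e^{\tau\Delta}F\,d\tau,\qquad\Theta(x)=\sup_{kt\le\tau\le(k+1)t}\ \sup_{B(x,r_1)}|\nabla^2e^{\tau\Delta}F| .$$
For $S\subset\mathcal M$ and $\sigma/\varepsilon\le r\le\varepsilon$, set
$$\omega_{S,r}(x)=\min\{1,\ m^{-20}e^{\mathrm{dist}(x,S)/r}\}.$$
This weight satisfies $|\nabla\omega|\le\omega/r$ and equals $1$ beyond distance $20\ell r$ from $S$.

**Claim A.5.** *Let $\omega=\omega_{S,r}$ and $X=\|\omega\nabla u\|$. Then*
$$\sigma^{-1}\|\omega(f-u)\|_m+\sigma\|\omega\Theta\|\lesssim\varepsilon^{1/4}(1+X),\qquad\|\omega\Gamma_f\|\lesssim X+\varepsilon^{1/4}.\tag{10}$$
*Moreover, $u=u_1+u_2$ with*
$$\|\omega\nabla u_2\|\lesssim\varepsilon(1+X),\qquad r\|\omega\nabla^2u_1\|\lesssim1+X+r\Lambda.\tag{11}$$

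*Proof.* Put $Y=1+\|\omega\Gamma_f\|$. The weight varies by a bounded factor over distance $\ell r_1$. By Schur's test, for $1\le i\le k$ the operator $H^i$ maps $L^2(\omega^2\mu)$ to both $L^2(\omega^2\mu)$ and $L^2(\omega^2\mu_m)$ with norm $\tilde O(1)$.

We have $(I-H)F=Pv+(P-H)F$. By (5) and (8), its norm in either weighted space is $\lesssim\varepsilon\sigma Y$. Telescoping gives $\|\omega(F-H^kF)\|_m\lesssim k\varepsilon\sigma Y$.

Subtract a local mean from $F$, and apply (R2) and Poincaré's inequality. This bounds $\Theta(x)$ by $\tilde O(1/r_1)$ times the average of $|\nabla F|$ over $B(x,\ell r_1)$. Hence $\sigma\|\omega\Theta\|\lesssim\varepsilon^{1/4}Y$. Also, $|u-H^kF|\le Ct\,\Theta(x)$ on $B(x,r_1)$. Together these estimates prove the first part of (10), with $Y$ in place of $1+X$.

Taking $c=u(x)$ in the definition of $\Gamma_f$ gives
$$\|\omega\Gamma_f\|\lesssim X+\sigma\|\omega\Theta\|+\sigma^{-1}\|\omega(f-u)\|_m\lesssim X+\varepsilon^{1/4}Y .$$
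Absorbing the last term shows that $Y\lesssim1+X$ and completes (10).

Next, $-t\Delta u=H^k(I-H)F$. Test this with $\zeta$ and apply (6) to $F$ and $H^k\zeta$. As above, $|\nabla H^k\zeta|^*$ is at most $\tilde O(1)$ times a local average of $|\nabla\zeta|$. Therefore
$$t\int\nabla u\cdot\nabla\zeta\,d\mu=\langle Pv,H^k\zeta\rangle_w+\tilde O(\varepsilon\sigma^2Y)\|\omega^{-1}\nabla\zeta\| .$$
By the Riesz representation theorem, $-\Delta u=g-\operatorname{div}V$ with $\|g\|\lesssim\Lambda$ and $\|\omega V\|\lesssim\varepsilon Y$.

Solve $(-\Delta+4r^{-2})u_2=-\operatorname{div}V$. Testing with $\omega^2u_2$ and using $|\nabla\omega|\le\omega/r$ gives
$$\|\omega\nabla u_2\|+2r^{-1}\|\omega u_2\|\le4\|\omega V\| .$$
The function $u_1=u-u_2$ solves $-\Delta u_1=g+4r^{-2}u_2$. On balls $B$ of radius $r$, the interior elliptic estimate is
$$r\|\nabla^2u_1\|_{L^2(B)}\le C\big(r\|\Delta u_1\|_{L^2(2B)}+\|\nabla u_1\|_{L^2(2B)}\big).$$
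Summing its weighted squares over a cover of bounded overlap proves (11). ∎

### A.4 Completion of the proof

Inequality (1) is trivial if $R(f)\ge4\rho$, and rounding within $m^{-10}$ affects neither conclusion of the theorem. So let $f\in\mathcal F$ satisfy the assumptions of Section A.3.

**Step 1: the gradient away from the bad blocks.** Let $S$ be the union of the bad blocks. Put $\omega_0=\omega_{S,\sigma/\varepsilon}$, $X_0=\|\omega_0\nabla u\|$ and $U=\{\omega_0<1\}$. The set $U$ is covered by $\tilde O(W)$ balls of radius $\tilde O(\sigma/\varepsilon)$, so
$$\mu(U),\ \mu_m(U)\le\bar\alpha:=\alpha\varepsilon^{-d-1}\le\varepsilon^3 .$$

On each good block, use (9) with $\lambda'=\lambda$, $c=u(z_Q)$ and $a=\nabla u(z_Q)$. For every $x\in Q$,
$$\sup_{Q^+}|u-l|\le CL^2\sigma^2(\Theta(x)+|\nabla u(x)|),\qquad\big||a|-|\nabla u(x)|\big|\le CL\sigma\Theta(x).$$
Multiply (9) by $\omega_0(z_Q)$ and apply Minkowski's inequality over the blocks. The weight varies by a factor $1+o(1)$ on $Q^+$, and it equals $m^{-20}$ on the bad blocks. By (10),
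$$(1-o(1))\sqrt{b_dt/N}\,X_0\le R(f)+\tilde O(L^{d+2}\varepsilon^{1/4})\,s\,(1+X_0).$$
Since $L^{d+2}=\varepsilon^{-1/8}$, Claim A.2 gives
$$X_0\le(1+o(1))\sqrt\nu\,R(f)/\rho+\tilde O(\varepsilon^{1/8}).\tag{12}$$

This proves flatness. The left side of (2) is $\lesssim\sigma^2\Gamma_f(x)^2+v(x_i)^2$ for every $x$ in the cell of $x_i$. By (10), its $\mu_m$-integral outside $U$ is $\lesssim\sigma^2(X_0^2+\varepsilon^{1/2})$. Now apply (12) and Markov's inequality.

**Step 2: the gradient near the bad blocks.** Put
$$\delta=\|f-\psi\|_m+m^{-10},\qquad h=\varepsilon^{1/4}\delta,\qquad r=\max\{\bar\alpha h/\varepsilon^2,\ \sigma/\varepsilon\}.$$
Cover $\mathcal M$ by balls $B$ of radius $r$ with bounded overlap. Call $B$ *heavy* if $\mu(U\cap B)>\varepsilon r^d$. There are at most $C\bar\alpha/(\varepsilon r^d)$ heavy balls. Let $S'$ be their union, $\omega=\omega_{S',r}$ and $X=\|\omega\nabla u\|$.

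On every other ball, the Hölder and Sobolev inequalities give, for some $c=c(d)>0$,
$$\|\nabla u_1\|_{L^2(U\cap B)}\le C\varepsilon^c\big(\|\nabla u_1\|_{L^2(B)}+r\|\nabla^2u_1\|_{L^2(B)}\big).$$
On heavy balls $\omega=m^{-20}$. Summing with (11) gives $X\le X_0+\tilde O(\varepsilon^c)(1+X+r\Lambda)$. Since $X_0=O(1)$, it follows that $X\le C(1+r\Lambda)$. The two bounds on $\Lambda$ now give
$$\bar\alpha^{1/2}X\le o(1)+o(\varepsilon^{-2d-4})\,\alpha^{3/2}\delta R(f)/\sigma^2.\tag{13}$$

**Step 3: a random geodesic.** Let $\gamma$ be a unit-speed geodesic with uniformly distributed initial point and direction. By Liouville's theorem, its point and direction are uniform at every time. Write $[g]=g(\gamma(h))-g(\gamma(0))$. Time reversal and Taylor's formula for $\phi$ give
$$\mathbb E[u][\phi]=-2\,\mathbb E\,u(\gamma(0))[\phi]=\frac{h^2}d\big(\nu\langle u,\phi\rangle+O(h^2)\big).\tag{14}$$

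A segment of length $h$ meets a given ball of radius $r'$ with probability at most $C(h+r')r'^{\,d-1}$. Indeed, if it does, then its extension by $r'$ at both ends spends time at least $r'$ in the doubled ball. Let $\mathcal B$ be the event that $\gamma([0,h])$ meets $\{\omega<1\}$. Its probability is
$$\lesssim(\bar\alpha/\varepsilon)(1+h/r)\lesssim\varepsilon .$$
By (8) and Claim A.2,
$$(\mathbb E[u]^2)^{1/2}\le h\|\nabla u_\psi\|+2\|u-u_\psi\|\lesssim h+\delta .$$
Since $|[\phi]|\le Ch$, the event $\mathcal B$ contributes $\tilde O(\varepsilon^{1/4})h^2$ to $\mathbb E[u][\phi]$.

Outside $\mathcal B$,
$$|[u]|\le\int_0^h1_{U^c}(\gamma)\,|\nabla u(\gamma)\cdot\dot\gamma|+\int_0^h(1_U\,\omega|\nabla u|)(\gamma).$$
The first term has root mean square at most $hX_0/\sqrt d$, and $[\phi]$ has root mean square at most $h\sqrt{\nu/d}$. The second term has mean at most $h\bar\alpha^{1/2}X$. Thus (14) yields
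$$\nu|\langle u,\phi\rangle|\le\sqrt\nu\,X_0+C\bar\alpha^{1/2}X+o(1).$$
Finally, $\langle u,\phi\rangle=(1+o(1))\langle F,\phi\rangle=\langle f,\psi\rangle_m+o(1)$ by (7), (8) and Claim A.2. Substituting (12) and (13) proves (1). ∎

## Appendix B. Proof of Theorem 4.2

All three constructions use one approximation statement.

**Claim B.1.** *Let a nonempty $\Sigma\subset\mathcal M$ be covered by $K$ balls of radius $\sigma$. Suppose $|\nabla^ig(x)|\lesssim(\sigma+\mathrm{dist}(x,\Sigma))^{-i}$ for each $i\ge0$. For fixed $\kappa,D>0$, a net with two hidden layers and at most $Km^\kappa$ polynomially bounded parameters approximates $g$ on $\mathcal M$ within $m^{-D}$.*

*Proof.* Take a Whitney partition of unity at the scale $\sigma+\mathrm{dist}(x,\Sigma)$. There are $O(K)$ pieces at each of $O(\ell)$ dyadic scales. Extend a piece of $g$ at scale $r$ to $\mathbb R^n$, using a tubular neighborhood and a normal cutoff. The extension $g_0$ is supported in a ball of radius $Cr$ and satisfies $|\nabla^ig_0|\lesssim r^{-i}$.

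In the rest of this proof $\Delta$ is the Laplacian of $\mathbb R^n$. Put $\kappa'=\kappa/(4n)$, $\tau=r^2m^{-2\kappa'}$ and $g_1=\sum_{i<I}(-\tau\Delta)^ig_0/i!$. Differentiating in $\tau$ shows that
$$e^{\tau\Delta}g_1-g_0\lesssim m^{-2\kappa'I},$$
which is small enough for a large fixed $I$. Replace the convolution $e^{\tau\Delta}g_1$ by its Riemann sum on a lattice of mesh $rm^{-2\kappa'}$. The integrand is smooth at scale $rm^{-\kappa'}$, so the error is negligible by Poisson summation. In total we obtain $O(K\ell m^{\kappa/2})$ Gaussians with coefficients $\tilde O(1)$.

A first layer of $O(n)$ sigmoids computes the coordinates and their squares, by finite differences, to any polynomial accuracy. The exponent $y$ of each Gaussian is affine in these quantities. One second-layer unit then computes
$$\frac{e^T}{1+e^{T-y}}=e^y+O(e^{-T})\qquad(y\le1),$$
with $T=C\log m$. All parameters are polynomially bounded. ∎

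**The smooth encoder (a).** On $\mathcal M$ we have $\phi(y)=\phi(x)+\nabla\phi(x)\cdot(y-x)+O(|y-x|^2)$. Apply (R1) to the remainder and use (R3):
$$(P-\lambda)\phi=(1-t\nu-\lambda)\phi+\nabla\phi\cdot Z+\tilde O(\sigma s+\sigma^4).$$
The error is $o(s)$ because $\beta>1/(d+6)$. Freeze $\nabla\phi$ on each block and sum Claim A.3. This gives
$$\|\nabla\phi\cdot Z\|_m=(1+o(1))\rho,\qquad\langle\phi,\nabla\phi\cdot Z\rangle_m=o(s).$$
Although $\phi$ is random, it lies in a fixed finite-dimensional space, so the claim applies by linearity and polarization.

Since $\langle\psi,(P-\lambda)\phi\rangle_w=0$ and $\|\psi-\phi\|_m=o(1)$, we get $1-t\nu-\lambda=o(s)$. Hence $R(\phi)=(1+o(1))\rho$. Apply Claim B.1 to $\phi$, with $\Sigma$ a single point.

**The staircase (b).** Put $\delta'=\delta/4$, $\alpha'=\alpha m^{-\kappa/2}$ and $r=\alpha'\delta'$. The hypotheses give $r\ge m^{\kappa/2}\sigma$ and $r=o(\delta')$. For an offset $z$, let
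$$\Sigma_y=\{x:\mathrm{dist}(\phi(x),z+\delta'\mathbb Z)\le y\}.$$
By averaging over $z$, choose it so that $\mu(\Sigma_{2r})\le4\alpha'$. Since $\phi$ is Lipschitz, $\Sigma_r$ is then covered by $O(\alpha'\sigma^{-d})$ balls of radius $\sigma$, and $\mu_m(\Sigma_r)=O(\alpha')$. Define
$$f_0=z+\delta'\lfloor(\phi-z)/\delta'\rfloor,\qquad T=\lfloor(r/\sigma)^2\ell^{-8}\rfloor,\qquad g=P^Tf_0 .$$

Replace jumps longer than $\sigma\ell$ by holding steps. This preserves reversibility and changes the walk negligibly. By (R4), a walk of at most $T+1$ steps ends within $2r/\ell$ of its start, except with negligible probability. It follows that $\sup|g-\phi|\le\delta/2$. It also follows that $(I-P)g$ and all derivatives of $g$ are negligible outside $\Sigma_{r/2}$.

On $\Sigma_r$, let $f_1$ be $f_0$ minus the element of $z+\delta'\mathbb Z$ nearest to $\phi$. Let $f_1=0$ elsewhere. Then $|f_1|\le\delta'$, and $f_0-f_1$ is constant within $2r/\ell$ of each point of $\Sigma_{r/2}$. So $(I-P)g=(I-P)P^Tf_1$ on $\Sigma_{r/2}$, up to a negligible error. Since the spectrum of $P$ lies in $[0,1]$,
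$$R(g)\le\frac{C\|f_1\|_m}T+C\sigma^2\lesssim\frac{\sigma^2}{\delta\,\alpha'^{3/2}}=\frac{m^{3\kappa/4}\sigma^2}{\delta\,\alpha^{3/2}} .$$

Finally, $g$ is $P$ applied to a bounded function, so $|\nabla^ig|\lesssim\sigma^{-i}$ everywhere. Apply Claim B.1 with $\Sigma=\Sigma_r$ and exponent $\kappa/4$. It gives the required net with $O(\alpha'\sigma^{-d}m^{\kappa/4})\le W$ parameters.

**The large encoder (c).** The function $g=P\psi/(\lambda\sqrt m)$ equals $\psi/\sqrt m$ on the sample and satisfies $|\nabla^ig|\lesssim\sigma^{-i}$. Apply Claim B.1 with $\Sigma=\mathcal M$ and exponents $\kappa/2$ and $D+1$. Then multiply the output by $\sqrt m$. ∎

## Appendix C. Proof of Corollary 4.3

The zero net has cost $1$. Hence $\|\hat f\|_m\le3$ and $\eta R(\hat f)^2\le2$ for large $m$.

For statement 1, apply Theorem 4.2(a,b) with exponent $\kappa'=\min\{\kappa/8,c_0\}$ and $\delta=m^{-\kappa'}$. This gives a net with fitting error at most $\delta$ and residual at most $2m^{\kappa/4}\eta_c^{-1/2}$. Its cost tends to zero.

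For statement 2, inequality (1) with exponent $\kappa/4$ gives $\langle\hat f,\psi\rangle_m=o(1)$. Therefore
$$1+o(1)\ge J_\eta(\hat f)\ge1+\|\hat f\|_m^2-o(1).$$
Statement 3 follows from (2), again with exponent $\kappa/4$.

For statement 4, put $\tau=\eta\rho^2$. Divide the net of Theorem 4.2(a) by $1+\tau$. Its cost is $\tau/(1+\tau)+o(1)$, uniformly in $\tau$.

In the other direction, (1) with exponent $\kappa/4$ now gives $|\langle\hat f,\psi\rangle_m|\le(1+o(1))R(\hat f)/\rho+o(1)$. So there is $c=\langle\hat f,\psi\rangle_m+o(1)$ with $|c|\le R(\hat f)/\rho$. Let $f^\perp$ be the component of $\hat f$ orthogonal to $\psi$ in $L^2(\mu_m)$. Then
$$J_\eta(\hat f)+o(1)\ge(1-c)^2+\tau c^2+\|f^\perp\|_m^2=\frac\tau{1+\tau}+(1+\tau)\Big(c-\frac1{1+\tau}\Big)^2+\|f^\perp\|_m^2 .$$
The last two terms must therefore tend to zero. The final assertion of the corollary follows from Theorem 4.2(c). ∎

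We also check that $\psi$ is not flat. For $\phi$, the left side of (2) is $O(\sigma^2)$ at every sample point, and by (6) its average is of order $\sigma^2$. Claim A.2 gives
$$\mathcal E(\psi-\phi,\psi-\phi)=\mathcal E(\phi,\phi)+(1-\lambda)\langle\psi,\psi-2\phi\rangle_w=o(\sigma^2).$$
So for $\psi$ the left side of (2) is at least $c\sigma^2$ on a positive fraction of the sample.

## References

[1] G. Mishne, U. Shaham, A. Cloninger and I. Cohen, "Diffusion nets," arXiv:1506.07840, 2015.

[2] R. R. Coifman and S. Lafon, "Diffusion maps," *Appl. Comput. Harmon. Anal.*, vol. 21, 2006.

[3] C. Li, R. Sonthalia and N. García Trillos, "Spectral neural networks: approximation theory and optimization landscape," arXiv:2310.00729, 2023.

[4] U. Shaham, K. Stanton, H. Li, B. Nadler, R. Basri and Y. Kluger, "SpectralNet: spectral clustering using deep neural networks," arXiv:1801.01587, 2018.

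[5] A. Singer, "From graph to manifold Laplacian: the convergence rate," *Appl. Comput. Harmon. Anal.*, vol. 21, 2006.

[6] S. Armstrong and R. Venkatraman, "Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds," arXiv:2312.08149, 2023.

[7] N. García Trillos, C. Li and R. Venkatraman, "Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds," arXiv:2506.00171, 2025.

[8] A. Gangal, L. Kim and S. P. Carney, "Physics informed neural networks for elliptic equations with oscillatory differential operators," arXiv:2212.13531.

[9] D. Burago, S. Ivanov and Y. Kurylev, "A graph discretization of the Laplace–Beltrami operator," *J. Spectr. Theory*, vol. 4, 2014.

[10] N. García Trillos, M. Gerlach, M. Hein and D. Slepčev, "Error estimates for spectral convergence of the graph Laplacian on random geometric graphs towards the Laplace–Beltrami operator," arXiv:1801.10108, 2018.

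[11] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

[12] V. Maz'ya and G. Schmidt, *Approximate Approximations*, American Mathematical Society, 2007.

[13] N. Berline, E. Getzler and M. Vergne, *Heat Kernels and Dirac Operators*, Springer, 1992, Ch. 2; E. P. Hsu, *Stochastic Analysis on Manifolds*, American Mathematical Society, 2002, Ch. 5.

[14] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.*, vol. 109, 1985; N. Th. Varopoulos, "Long range estimates for Markov chains," same volume.
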